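\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\title{A Short Convergence Proof for Optimistic Policy Iteration in MDPs with Acyclic Transient State Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider optimistic policy iteration (OPI) in which one simulated trajectory is used to update every state that it visits. Lubars, Winnicki, Livesay and Srikant proved that this algorithm converges almost surely when all policies share one transition graph and no cycle of that graph passes through a transient state. We give a short, self-contained proof of their theorem. For each policy that is used infinitely often, we apply the classical policy improvement argument at a limit point of the iterates, and we conclude that all such policies are optimal. The proof assumes neither the convergence of synchronous OPI nor any theorem of stochastic approximation, and it does not require monotone step sizes.
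\end{abstract}

\section{Introduction}

Policy iteration solves a Markov Decision Process (MDP) by alternately evaluating a policy and replacing it with a greedy one \cite{howard,ndp}. When the evaluation is exact, convergence follows in a few lines from the monotonicity of the Bellman operators. Optimistic policy iteration (OPI) replaces the evaluation by a small step towards the cost observed in a simulation. The value estimates then no longer improve monotonically, and the known convergence proofs are much longer.

Tsitsiklis \cite{tsitsiklis} proved convergence when all states are updated together, and left open the variant that updates the states lying on a single trajectory. Lubars, Winnicki, Livesay and Srikant \cite{lubars} proved that this variant converges if the transition graph does not depend on the policy and its transient part is acyclic. This paper gives a simpler proof of that theorem, for both of their step size rules. The argument also covers (i) stochastic shortest path problems, (ii) alternating zero-sum games, and (iii) MDPs in which suboptimal actions create cycles.

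\subsection{Main Contributions and Related Work}

The proof in \cite{lubars} has two parts. On the recurrent classes it invokes the theorem of \cite{tsitsiklis}. That theorem is proved by bounding the Bellman residual, dominating the iterates by an auxiliary process driven by an $\epsilon$-perturbed Bellman operator, applying a convergence theorem for stochastic approximation with contractions \cite[Proposition 4.4]{ndp}, and letting $\epsilon\to0$. The auxiliary process starts at a time that depends on the future, which calls for a further argument \cite{errata}. The later proofs of Chen \cite{chen18} and Liu \cite{liu} for undiscounted problems follow the same plan. On the transient states, \cite{lubars} adds a lemma on the stabilization of greedy actions, a second family of auxiliary processes, a scalar stochastic approximation theorem, and an estimate of visit frequencies.

Two changes make most of this unnecessary. First, we pass to a limit point of the iterates along the times at which a given policy is used. At that point the hypothesis of the classical policy improvement argument holds exactly, so no perturbed operator, auxiliary process or stochastic contraction theorem is needed. Second, we work with the step that a state actually takes, which is zero if the state is not visited. The two step size rules can then be treated together, without estimating visit frequencies. Apart from elementary facts about Markov chains and Bellman operators, the only result we quote is the convergence of $L^2$-bounded martingales.

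Several ingredients come from earlier work. The order of the argument, recurrent states first and then backwards through the transient graph, is that of \cite{lubars}. The residual inequality \eqref{eq:residual} is due to Tsitsiklis \cite{tsitsiklis}, and we rederive it. Lemma~\ref{lem:average} uses the standard device of absorbing the tail of a convergent noise series; see \cite{kushner}, and \cite{belomestny} for a related treatment of Q-learning. An action-value form of the bound \eqref{eq:sandwich}, in terms of the policies used infinitely often, appears in Oliviers and Vinnicombe \cite{ov1}, whose convergence proof then proceeds through mean-field dynamics and lock-in estimates.

Other convergence results for Monte Carlo policy iteration have different hypotheses: that optimal policies never revisit a state \cite{wang}, that policy improvement uses lookahead \cite{winnicki}, that the discount factor is below $1/2$ \cite{delattre}, or that initial-visit updates are uniform over the actions of each state \cite{ov1}. Counterexamples for nonuniform updating are given in \cite{chen26,ov2}.

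\section{Definitions and Assumptions}

The MDP has state space $S=\{1,\dots,n\}$, a finite action set $\cA(i)$ at each state $i$, and discount factor $\alpha\in(0,1)$. Action $u\in\cA(i)$ has a deterministic cost $c(i,u)\in\mathbb{R}$ and leads to state $j$ with probability $P_{ij}(u)$. A policy $\mu$ selects an action $\mu(i)\in\cA(i)$ at every state. Its transition matrix is $P_\mu=(P_{ij}(\mu(i)))_{i,j}$ and its cost vector is $c_\mu=(c(i,\mu(i)))_i$.

Fix a distribution $p$ on $S$, and let $q_\mu(i)$ be the probability that the Markov chain with initial distribution $p$ and transition matrix $P_\mu$ ever visits $i$. The following three assumptions are those of \cite{lubars}.

\begin{assumption}\label{as:reach}
$q_\mu(i)>0$ for every policy $\mu$ and every state $i$.
\end{assumption}

\begin{assumption}\label{as:support}
For each state $i$, the set $\{j:P_{ij}(u)>0\}$ is the same for all $u\in\cA(i)$.
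\end{assumption}

We call the members of this set the \emph{successors} of $i$. The reachability graph has an edge from each state to each of its successors. It determines a partition of $S$, common to all policies, into a set $\cT$ of transient states and closed irreducible classes $\cR_1,\dots,\cR_m$. We write $\cR$ for the union of these classes.

\begin{assumption}\label{as:acyclic}
The reachability graph has no directed cycle, of any length, within $\cT$.
\end{assumption}

\section{Reinforcement Learning Preliminaries}

Inequalities, maxima, minima and limits of vectors are taken componentwise. The value function of a policy is $J^\mu=\sum_{k\ge0}\alpha^kP_\mu^kc_\mu$. The optimal value function is $J^*=\min_\mu J^\mu$, and $\mu$ is optimal if $J^\mu=J^*$. The Bellman operators are
\[
T_\mu J=c_\mu+\alpha P_\mu J,\qquad TJ=\min_\mu T_\mu J .
\]
They are continuous and monotone, and their $i$th components depend only on the values of $J$ at the successors of $i$. We use the textbook facts \cite[Chapter 2]{ndp} that
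\begin{equation}\label{eq:dp}
T_\mu J^\mu=J^\mu,\qquad TJ^*=J^*,\qquad \lim_{k\to\infty}T_\mu^kJ=J^\mu,\qquad \lim_{k\to\infty}T^kJ=J^*
\end{equation}
for every $J$. Since $\cR$ is closed, all of this remains true for vectors restricted to $\cR$.

\section{The Algorithm}

Start from any $J_0\in\mathbb{R}^n$. At iteration $t=0,1,\dots$, choose a greedy policy $\mu_t$, that is, one with
\begin{equation}\label{eq:greedy}
T_{\mu_t}J_t=TJ_t .
\end{equation}
Ties may be broken by any rule that does not use future trajectories. Let $\cF_t$ be the history up to and including this choice. Then simulate a trajectory which, given $\cF_t$, is a Markov chain with initial distribution $p$ and transition matrix $P_{\mu_t}$.

Let $I_t(i)$ be the indicator that this trajectory $X_0,X_1,\dots$ visits $i$. If its first visit to $i$ is at step $N$, put
\[
\tilde J_t(i)=\sum_{k\ge0}\alpha^k c_{\mu_t}(X_{N+k}),
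\]
and put $\tilde J_t(i)=0$ if there is no visit. With step sizes $\gamma_t(i)$, the update is
\begin{equation}\label{eq:alg}
J_{t+1}(i)=J_t(i)+\gamma_t(i)I_t(i)\bigl(\tilde J_t(i)-J_t(i)\bigr).
\end{equation}
In terms of the realized step $a_t(i)=\gamma_t(i)I_t(i)$ and the noise $\xi_t(i)=a_t(i)(\tilde J_t(i)-J^{\mu_t}(i))$, this reads
\begin{equation}\label{eq:update}
J_{t+1}(i)=(1-a_t(i))J_t(i)+a_t(i)J^{\mu_t}(i)+\xi_t(i).
\end{equation}

\section{Main Result}

Let $\beta(0),\beta(1),\dots$ be deterministic nonnegative numbers with
\[
\sum_{t}\beta(t)=\infty,\qquad \sum_{t}\beta(t)^2<\infty .
\]
As in \cite{lubars}, there are two step size rules:
\begin{itemize}
\item the deterministic rule $\gamma_t(i)=\beta(t)$;
\item the state-dependent rule $\gamma_t(i)=\beta(n_t(i))$, where $n_t(i)=\sum_{s<t}I_s(i)$.
\end{itemize}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:reach}--\ref{as:acyclic} and either step size rule, the iterates \eqref{eq:alg} converge almost surely to $J^*$. Moreover, almost surely, $\mu_t$ is optimal for all large $t$.
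\end{theorem}

This contains Theorem 1 of \cite{lubars}, where in addition $J_0=0$, the costs are nonnegative, and $\beta$ is eventually nonincreasing under the state-dependent rule. The optimal policy need not be unique.

\section{Proof of the Main Result}

The idea is as follows. Up to vanishing noise, $J_t(i)$ is a running average of the values $J^{\mu_s}(i)$, $s<t$. In the limit, $J_t$ therefore lies between $J^*$ and the upper envelope $U$ of the value functions of the policies used infinitely often. It remains to prove that $U=J^*$. On the recurrent states, policy improvement gives $U\le TU$, which forces $U=J^*$. The equality then passes from the successors of a transient state to the state itself.

\subsection{Reduction to the policies used infinitely often}\label{sec:reduction}

We begin with a deterministic fact about running averages.

\begin{lemma}\label{lem:average}
Let real sequences satisfy $x_{t+1}\le(1-a_t)x_t+a_ty_t+\xi_t$, where $a_t\ge0$, $a_t\to0$, $\sum_t a_t=\infty$, $(y_t)$ is bounded, and $\sum_t\xi_t$ converges. Then $\limsup_t x_t\le\limsup_t y_t$.
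\end{lemma}

\begin{proof}
Take $b>\limsup_t y_t$, and put $s_t=\sum_{k\ge t}\xi_k$ and $z_t=x_t+s_t-b$. Since $s_t\to0$, there is an $N$ such that for $t\ge N$ we have $a_t\le1$ and
\[
z_{t+1}\le(1-a_t)z_t+a_t(y_t+s_t-b)\le(1-a_t)z_t .
\]
Hence $z_t\le z_N\prod_{k=N}^{t-1}(1-a_k)\to0$, and so $\limsup_t x_t\le b$.
\end{proof}

The next lemma is the only probabilistic step. It uses the martingale convergence theorem in the following form \cite[Section 12.1]{williams}: if $D_t$ is $\cF_{t+1}$-measurable, $\E[D_t\mid\cF_t]=0$ and $\sum_t\E[D_t^2]<\infty$, then $\sum_tD_t$ converges almost surely.

\begin{lemma}\label{lem:path}
Under either step size rule, the following hold almost surely.
\begin{itemize}
\item[(a)] The series $\sum_t\xi_t$ and $\sum_tP_{\mu_t}\xi_t$ converge.
\item[(b)] For every state $i$, $a_t(i)\to0$ and $\sum_ta_t(i)=\infty$.
\item[(c)] If $i$ and $j$ lie in the same recurrent class, then $a_t(i)=a_t(j)$ for all $t$.
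\end{itemize}
\end{lemma}

\begin{proof}
A given state uses each term of $\beta$ at most once, so $\sum_ta_t(i)^2\le\sum_t\beta(t)^2$ on every sample path. In particular, $a_t(i)\to0$.

(a) Both $\gamma_t$ and $\mu_t$ are $\cF_t$-measurable. The strong Markov property at the first visit to each state gives $\E[\xi_t\mid\cF_t]=0$, and hence $\E[P_{\mu_t}\xi_t\mid\cF_t]=0$. The returns are uniformly bounded, so every component of $\xi_t$ and of $P_{\mu_t}\xi_t$ has square at most a constant times $\sum_ia_t(i)^2$. The martingale convergence theorem applies.

(b) By the same theorem, $\sum_t\beta(t)(I_t(i)-q_{\mu_t}(i))$ converges. Since $\min_\mu q_\mu(i)>0$, it follows under either rule that $\sum_t\beta(t)I_t(i)=\infty$. For the deterministic rule this is the claim. It also shows that $i$ is visited infinitely often, so for the state-dependent rule $\sum_ta_t(i)=\sum_k\beta(k)=\infty$.

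(c) A trajectory that enters a finite closed irreducible class almost surely visits all of it. Thus $I_t(i)=I_t(j)$ for all $t$, and therefore also $n_t(i)=n_t(j)$.
\end{proof}

From now on, fix a sample path on which (a)--(c) hold. Let $\Pi$ be the set of policies that occur infinitely often in $(\mu_t)$. There are finitely many policies, so $\mu_t\in\Pi$ for all large $t$. Define
\[
U=\max_{\mu\in\Pi}J^\mu=\limsup_{t}J^{\mu_t}.
\]
Apply Lemma~\ref{lem:average} to \eqref{eq:update} and to its negative. As $J^{\mu_t}\ge J^*$, we obtain
\begin{equation}\label{eq:sandwich}
J^*\le\liminf_tJ_t\le\limsup_tJ_t\le U .
\end{equation}
Both claims of Theorem~\ref{thm:main} will therefore follow from $U=J^*$.

By \eqref{eq:sandwich}, the sequence $(J_t)$ is bounded. For each $\mu\in\Pi$, choose a limit point $W_\mu$ of $J_t$ along the times at which $\mu_t=\mu$. Then \eqref{eq:greedy} and \eqref{eq:sandwich} give
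\begin{equation}\label{eq:limit}
T_\mu W_\mu=TW_\mu,\qquad J^*\le W_\mu\le U .
\end{equation}

\subsection{Convergence for recurrent states}\label{sec:recurrent}

In this subsection all vectors are restricted to $\cR$. Let $r_t=TJ_t-J_t$ and fix $i\in\cR$. The affine function $J\mapsto(T_{\mu_t}J-J)(i)$ equals $r_t(i)$ at $J_t$ and vanishes at $J^{\mu_t}$. It involves only the coordinates in the class of $i$, and by Lemma~\ref{lem:path}(c) these all take the same step $a_t(i)$ in \eqref{eq:update}. Hence
\begin{equation}\label{eq:residual}
r_{t+1}(i)\le(T_{\mu_t}J_{t+1}-J_{t+1})(i)=(1-a_t(i))\,r_t(i)+(\alpha P_{\mu_t}\xi_t-\xi_t)(i).
\end{equation}
The last terms form a convergent series by Lemma~\ref{lem:path}(a), so Lemma~\ref{lem:average} with $y_t=0$ gives $\limsup_t r_t\le0$.

Consequently $T_\mu W_\mu=TW_\mu\le W_\mu$ for every $\mu\in\Pi$. By monotonicity, $T_\mu^kW_\mu$ is nonincreasing in $k$, so \eqref{eq:dp} and \eqref{eq:limit} yield
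\[
J^\mu=\lim_kT_\mu^kW_\mu\le T_\mu W_\mu=TW_\mu\le TU .
\]
Maximizing over $\mu\in\Pi$ gives $U\le TU$. Iterating this inequality gives $U\le\lim_kT^kU=J^*$. Thus $U=J^*$ on $\cR$.

\subsection{Convergence for transient states}\label{sec:transient}

Suppose that $U=J^*$ at all successors of a state $i$, and let $\mu\in\Pi$. Both $J^\mu$ and $W_\mu$ lie between $J^*$ and $U$, so both agree with $J^*$ at these successors. Therefore
\begin{equation}\label{eq:transient}
J^\mu(i)=(T_\mu J^\mu)(i)=(T_\mu W_\mu)(i)=(TW_\mu)(i)=(TJ^*)(i)=J^*(i),
\end{equation}
and so $U(i)=J^*(i)$.

It follows that every state with $U\ne J^*$ has a successor with $U\ne J^*$. All such states are transient by Section~\ref{sec:recurrent}, so if there were any, $\cT$ would contain a cycle. Assumption~\ref{as:acyclic} excludes this. Hence $U=J^*$ on $S$, and Theorem~\ref{thm:main} is proved. \qed

\section{Extensions}

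This section is not needed for Theorem~\ref{thm:main}. We recover the shortest path and game versions proved in \cite{lubars}, and then weaken the structural assumptions. Either step size rule may be used throughout.

\subsection{Stochastic Shortest Path Problem}

Here $\alpha=1$, and the only recurrent state is a cost-free absorbing state $o$. Under Assumption~\ref{as:acyclic}, every trajectory reaches $o$ within $n$ steps. The returns are therefore uniformly bounded, and the equations $T_\mu J^\mu=J^\mu$ and $TJ^*=J^*$ hold by backward induction.

\begin{theorem}\label{thm:ssp}
For this problem, under Assumptions \ref{as:reach}--\ref{as:acyclic}, $J_t\to J^*$ almost surely.
\end{theorem}

\begin{proof}
Section~\ref{sec:reduction} used discounting only to bound the returns. The equality $U(o)=J^*(o)=0$ replaces Section~\ref{sec:recurrent}, and Section~\ref{sec:transient} applies unchanged.
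\end{proof}

\subsection{Alternating Zero-Sum Game}

In the setting of Theorem~\ref{thm:ssp}, assign each state to either a minimizing or a maximizing player. A policy now lists the actions of both players, and $T$ takes a maximum in place of the minimum at the states of the maximizer. The value $J^*$ of the game is the solution of $TJ^*=J^*$ with $J^*(o)=0$. The algorithm is again given by \eqref{eq:greedy} and \eqref{eq:alg}. (The negamin form used in \cite{lubars} differs by a change of sign at the maximizer's states.)

\begin{theorem}
For this game, under Assumptions \ref{as:reach}--\ref{as:acyclic}, $J_t\to J^*$ almost surely.
\end{theorem}

\begin{proof}
The bounds in \eqref{eq:sandwich} and \eqref{eq:limit} hold with $L=\min_{\mu\in\Pi}J^\mu$ in place of $J^*$. We have $L=U=J^*$ at $o$. If this holds at all successors of $i$, then \eqref{eq:transient} shows that it holds at $i$. By acyclicity it holds everywhere.
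\end{proof}

\subsection{Cycles Created by Suboptimal Actions}

We return to discounted MDPs. Call an action \emph{optimal at $i$} if it attains the minimum in $(TJ^*)(i)$. Wang, Yuan, Shao and Ross \cite{wang} showed for episodic problems that acyclicity is needed only along optimal actions. Their idea can be combined with recurrent classes.

\begin{assumption}\label{as:weak}
There are disjoint sets $\cR_1,\dots,\cR_m$, each closed and irreducible under every policy. Outside their union, the transitions that have positive probability under optimal actions form no directed cycle.
\end{assumption}

\begin{theorem}
Theorem~\ref{thm:main} holds with Assumption~\ref{as:weak} in place of Assumptions \ref{as:support} and \ref{as:acyclic}.
\end{theorem}

\begin{proof}
Sections \ref{sec:reduction} and \ref{sec:recurrent} are unchanged. If $U\ne J^*$, Assumption~\ref{as:weak} provides a state $i$ with $U(i)>J^*(i)$ such that $U=J^*$ at every state that an optimal action at $i$ can reach in one step. Then $(T_\nu U)(i)=J^*(i)$ for every policy $\nu$ whose action at $i$ is optimal. For $\mu\in\Pi$, \eqref{eq:limit} gives
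\[
(T_\mu J^*)(i)\le(T_\mu W_\mu)(i)=(TW_\mu)(i)\le(TU)(i)\le J^*(i).
\]
So $\mu(i)$ is optimal at $i$, and $J^\mu(i)\le(T_\mu U)(i)=J^*(i)$. Maximizing over $\mu\in\Pi$ contradicts the choice of $i$.
\end{proof}

\section{Conclusions}

We derived the convergence theorem of \cite{lubars} from a scalar averaging lemma, martingale convergence, and policy improvement at limit points of the iterates. Each structural hypothesis enters at one place. Reachability makes the realized steps sum to infinity, irreducibility makes them equal within a recurrent class, and acyclicity carries optimality back through the transient states. Within a transient communicating class the realized steps can differ, and \eqref{eq:residual} is then unavailable. It would be interesting to know which such classes, beyond those allowed by Assumption~\ref{as:weak}, still guarantee convergence.

\end{document}
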